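# On the Robustness Radius of Random Transformer Vectorizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For TF-IDF and `doc2vec`, the effect of replacing $s$ tokens out of $T$ is controlled by $s/T$. We study when this remains true for transformers with Gaussian weights. Our model has fixed depth $L$, additive positional embeddings and last-token pooling. Its dictionary has size polynomial in $T$, and it has $H\le(\log T)^{3/2}$ heads of dimension at least $(\log T)^{20}$. The robustness radius of a given document is the number of replacements needed to flip a random linear classifier on its embedding. With causal attention, we prove that with high probability this radius is at least $T^{1-o(1)}$ if $H^{L-1}=o(\log T)$, and is $\Theta(\log T)$ as soon as $H^{L-1}\ge C\log T$. In the second regime, the label can be imposed by a prefix computed in polynomial time without seeing the document. With the same weights and no causal mask, the radius is at least $T^{1-o(1)}$ in both regimes.

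## 1. Introduction

Catellier, Vaiter and Garreau (2023) asked whether text vectorizers are provably robust to the replacement of a few tokens. They answered positively for concatenation, TF-IDF and `doc2vec`. For the last two, their bounds depend on the fraction of replaced tokens, so that length protects a document.

Today's vectorizers are transformers, and the evidence about them points in two directions. For fixed weights and $T\to\infty$, a vanishing fraction of replacements has a vanishing effect (Hahn, 2020; Pasten et al., 2025). In experiments, however, short *universal triggers* control the output on most inputs (Wallace et al., 2019; Zou et al., 2023). There is no contradiction. The theoretical constants are exponential in the largest possible attention logit, which is at least of order $\sqrt d$ for Gaussian weights of width $d$. These bounds thus say nothing once $d\gg\log^2T$. This leaves the following question:

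> *How many tokens of a long document must be replaced to take control of a typical wide transformer?*

We answer it for Gaussian weights. To compete with $T$ other positions, a token needs an attention logit of order $\log T$. The best token of a polynomial-size dictionary only reaches order $\sqrt{\log T}$. Our main finding is that **the causal mask lets tokens cooperate**. The first tokens of a document attend only to each other. Suitably chosen, $s$ of them pool their contributions in one position, whose logit then reaches order $\sqrt{s\log T}$. The number of tokens that can cooperate is of order $H^{L-1}$.

**Contributions.** All results hold under Assumption 2.1, for any given document, with high probability over the weights. We prove:

- a **phase transition for the robustness radius of decoders**, from at least $T^{1-o(1)}$ to $\Theta(\log T)$, located at $H^{L-1}\asymp\log T$ (Theorem 4.3);
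- above this threshold, the existence of an **explicit universal trigger** of length $O(\log T)$ (Theorem 4.2);
- the bound $\exp\big(C\sqrt{\min(s,H^{L-1})\log T}\big)\,s/T$ on the **modulus of continuity of decoders**, with a matching exponent when $s\le\log T$, $H\le\log T/(\log\log T)^4$ and the minimum exceeds a constant (Theorem 4.1);
- for comparison, that removing the mask or protecting a long enough prefix restores robustness (Proposition 3.1).

**Related work.** *(Sensitivity of transformers).* Hahn (2020) bounds the effect of one replacement in a fixed encoder by $O(1/T)$. Pasten et al. (2025) prove continuity of fixed decoders in relative Hamming distance. Köver et al. (2026) bound the effect of single bit flips after a random perturbation of the parameters. Our upper bounds follow Hahn's induction over layers, with Gaussian widths in place of norms. The influence of early tokens in decoders is studied by Barbero et al. (2024), and the critical logit scale $\log T$ by Chen et al. (2025).

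*(Adversarial examples in random networks).* Random fully connected networks are vulnerable to small continuous perturbations (Daniely and Schacham, 2020; Bartlett et al., 2021; Montanari and Wu, 2023). On bit strings and in the Gaussian process limit, their Hamming radius is at least of order $\sqrt{T/\log T}$ (De Palma et al., 2019). Closest to us, Bombari and Mondelli (2024) show that a random attention layer is sensitive to a perturbation of one token embedding. That perturbation is a free vector, as are the prompts of Hsu and Lai (2026). Our adversary must use dictionary tokens, and one token is then not enough. Like Montanari and Wu, we use Gaussian conditioning (Bolthausen, 2014). Aggregation along a tree appears in transformers with designed weights (Sanford et al., 2024). Here the tree has to be created by the input.

*(Triggers).* Ben-Tov et al. (2025) observe that universal jailbreak strings capture the attention of trained models. Our triggers also act through large attention logits. We know of no earlier matching bounds on the number of replacements needed to flip a random multi-layer transformer.

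**Notations.** We write $\tau=\log T$. The Euclidean norm is $\|\cdot\|$, the Hamming distance is $d_H$, and $B_s(x)$ is the Hamming ball of radius $s$ around $x$. A vector or matrix is *standard* if its entries are independent $\mathcal N(0,1)$ variables.

## 2. Framework

A document is a sequence $x\in[D]^T$. We append a reserved token $x_\star=0$ at position $\star=T+1$, which cannot be edited. The transformer has $L$ layers, each with $H$ heads of dimension $k$, and width $d=Hk$. Position $t$ attends to $N(t)=[t]$ in a **decoder**, and to $N(t)=[T+1]$ in an **encoder**.

Let $\mathsf n(z)=z/\sqrt{\varepsilon+\|z\|^2}$ be the RMS normalization. The initial state is $z^0_t=e(x_t)+p_t$, the sum of a token embedding and a positional embedding. In layer $\ell$, set $n_t^\ell=\mathsf n(z_t^{\ell-1})$. Head $h$ computes

$$
\lambda^{\ell h}_{tu}=\frac{\beta}{\sqrt k}\langle Q_{\ell h}n^\ell_t,K_{\ell h}n^\ell_u\rangle,\qquad
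a^{\ell h}_{tu}=\frac{\exp\lambda^{\ell h}_{tu}}{\sum_{u'\in N(t)}\exp\lambda^{\ell h}_{tu'}},\qquad
\bar n^{\ell h}_t=\sum_{u\in N(t)}a^{\ell h}_{tu}n^\ell_u .
$$

The state is then updated by

$$
z_t^{\ell-1/2}=z_t^{\ell-1}+\frac1d\sum_{h=1}^HO_{\ell h}V_{\ell h}\bar n_t^{\ell h},\qquad
z_t^\ell=z_t^{\ell-1/2}+\frac1dW_\ell\,\psi\big(U_\ell\,\mathsf n(z_t^{\ell-1/2})\big).
$$

Here $Q_{\ell h},K_{\ell h},V_{\ell h},O_{\ell h}^\top\in\mathbb R^{k\times d}$ and $U_\ell,W_\ell\in\mathbb R^{d\times d}$. The vectorizer is $\varphi(x)=z^L_\star$. The *score* of $x$ is $f(x)=\langle\theta,\varphi(x)\rangle$, and its *label* is the sign of the score.

**Assumption 2.1 (Random transformer).** The weight matrices, the vector $\theta$ and the vectors $\sqrt d\,e(j)$, $0\le j\le D$, are standard and independent. The $p_t$ are deterministic, with $\|p_t\|\le1$. The activation $\psi$ acts coordinatewise, is $1$-Lipschitz and vanishes at $0$. The parameters $L\ge1$, $\beta,\varepsilon>0$ and $A\ge1$ are fixed, and

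$$
T^{1/A}\le D\le T^A,\qquad H\le\tau^{3/2},\qquad k\ge\tau^{20}.
$$

This is the usual pre-normalization architecture with fan-in initialization, with states divided by $\sqrt d$. For a given document, $\|\varphi(x)\|$ and $|f(x)|$ are typically of order one. There is no upper bound on the width.

Constants $c,C>0$ depend only on $L,\beta,\varepsilon,A$ and may change between occurrences. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $T\to\infty$, uniformly in all parameters that are not fixed. The document $x$ is arbitrary, but does not depend on the weights. Its modifications may depend on them. We study the **modulus of continuity** and the **robustness radius**:

$$
\omega(s)=\max_{\tilde x\in B_s(x)}\|\varphi(\tilde x)-\varphi(x)\|,\qquad
\rho=\inf\{d_H(x,\tilde x):\operatorname{sign}f(\tilde x)\ne\operatorname{sign}f(x)\}.
$$

## 3. Warm-up: encoders

When every editable position attends to many positions, the replaced tokens barely see each other. Each behaves almost as if it were the only replacement, and all logits remain $O(\sqrt\tau)$.

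**Proposition 3.1 (Robustness without cooperation).** *Under Assumption 2.1, the following hold w.h.p.*

*(a) For the encoder, $\omega(s)\le e^{C\sqrt\tau}s/T$ for all $s$, and $\rho\ge Te^{-C\sqrt\tau}$.*

*(b) For the decoder, suppose that the first $M\le T$ positions cannot be edited, and restrict $\omega$ and $\rho$ accordingly. Then $\omega(s)\le e^{C\sqrt\tau}s/T$ for all $s\le Me^{-C\sqrt\tau}$, and $\rho\ge Me^{-C\sqrt\tau}$.*

Thus **random encoders obey the $s/T$ law up to a factor $T^{o(1)}$**, however wide they are.

## 4. Decoders

### 4.1. Robustness result

**Reachable states.** The largest logit in a layer is controlled by the Gaussian width of the set of states that an adversary can produce there. Counting documents bounds this width by $C\sqrt{s\tau}$.

**The role of heads.** A head outputs a convex combination of states, and convex hulls do not increase Gaussian width. Concatenating $H$ heads multiplies the width by at most $C\sqrt H$. At the input of the last layer, it is therefore also bounded by $C\sqrt{H^{L-1}\tau}$.

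**Theorem 4.1 (Modulus of continuity).** *Consider the decoder under Assumption 2.1.*

*(a) W.h.p., for all $1\le s\le T$,*
$$
\omega(s)\le\exp\Big(C\sqrt{\min(s,H^{L-1})\log T}\Big)\frac sT .
$$

*(b) If $H\le\tau/(\log\tau)^4$, $s\le\tau$ and $\min(s,H^{L-1})\ge C$, then w.h.p.*
$$
\omega(s)\ge\exp\Big(c\sqrt{\min(s,H^{L-1})\log T}\Big)\frac1T .
$$

In the range of (b), and as long as $s\le H^{L-1}$, **the effect of $s$ replacements grows exponentially in $\sqrt s$**.

### 4.2. Universal triggers

Both Theorem 4.1(b) and the next result come from one construction.

**Wiring a tree.** We view the first positions of the document as the vertices of a $b$-ary tree of height $r<L$. We choose their tokens so that, in layer $i$, each vertex at level $i$ reads each of its children through a separate group of heads. This requires only moderate logits, because the mask leaves few competing positions.

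**Amplification.** The signals of the $b$ children reach their parent with weight of order $b^{-1/2}$ each. If they are aligned, their sum gains a factor $\sqrt b$. A well-chosen leaf token carries a signal of order $\sqrt\tau$, so the root receives order $\sqrt{b^r\tau}$.

**The last layer.** We align this signal with both the key direction and the value direction of one head of layer $L$. Once $b^r$ is a large multiple of $\tau$, the logit of the root exceeds $\log T$, and this head determines the label. With $m$ trees we control $m$ heads.

**Theorem 4.2 (Universal trigger).** *Consider the decoder under Assumption 2.1, with $H^{L-1}\ge C\log T$. For each $m\in[H]$ there is a sequence of at most $Cm\log T$ tokens, computable in polynomial time from the weights and $\theta$, with the following property. For any document $x$, let $\tilde x$ be obtained by overwriting the beginning of $x$ with this sequence. Then w.h.p.*
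$$
f(\tilde x)\ge\frac{c\,m\log T}{\sqrt H}\qquad\text{and}\qquad\|\varphi(\tilde x)-\varphi(x)\|\ge c\sqrt{\frac mH}.
$$

Already for $m=1$ the score tends to $+\infty$. Applying the theorem to $-\theta$ imposes the other label. For $m=H$, the embedding moves by a constant after $O(H\log T)$ replacements.

The trigger does not depend on $x$. By Fubini's theorem and Markov's inequality, for any distribution of documents chosen independently of the weights, w.h.p. **one trigger works on a fraction $1-o(1)$ of the documents**.

### 4.3. The phase transition

**Theorem 4.3 (Robustness radius).** *Consider the decoder under Assumption 2.1. The following hold w.h.p.*

*(a) $\rho\ge T\exp\big(-C\sqrt{H^{L-1}\log T}\big)$. In particular, $\rho\ge T^{1-o(1)}$ if $H^{L-1}=o(\log T)$.*

*(b) If $H^{L-1}\ge C\log T$, then $c\log T\le\rho\le C\log T$.*

By (a), $\rho\ge T^{0.99}$ when $H^{L-1}\le c\log T$. Hence **a constant-factor change in the number of heads takes the radius from $T^{0.99}$ to order $\log T$**. Two layers suffice for this to happen. The lower bound in (b) allows arbitrary positions and full knowledge of $x$, so the universal trigger is optimal up to a constant even among attacks tailored to the document. By Proposition 3.1, the same weights are robust once the mask is removed.

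## 5. Conclusion

Under Assumption 2.1, length protects a document against replacements in an encoder. In a decoder it does so only when $\log T$ is at least of order $H^{L-1}$. For shorter documents, a number of replacements of order $\log T$ is necessary and sufficient.

These results are asymptotic. We did not optimize the exponent $20$, and we report no experiments. Trained weights, rotary embeddings and mean pooling are not covered. It would be interesting to know whether triggers found by optimization in trained models use a similar tree structure, and to determine the leading constant in Theorem 4.3(b).

## A. General organization

Section B proves Proposition 3.1 and Theorem 4.1(a). Section C constructs and analyzes the trigger. Section D deduces the remaining statements. Section E collects the facts on Gaussian width. Throughout, Assumption 2.1 holds, $T$ is large, and $\eta=\log\tau$.

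We repeatedly use two standard estimates.

**(G)** A conditionally centered Gaussian variable exceeds $v$ times its conditional standard deviation, in absolute value, with probability at most $2e^{-v^2/2}$. In union bounds we take $v=\eta$ for $\tau^{O(1)}$ variables, $v=C\sqrt\tau$ for $T^{O(1)}$ variables, and $v=\tau^3$ for $e^{O(\tau^4)}$ variables.

**(N)** Let $G$ be a standard matrix with $n$ rows, independent of the vectors $v,v'$. For $\delta\le1$, we have $|n^{-1}\langle Gv,Gv'\rangle-\langle v,v'\rangle|\le\delta\|v\|\|v'\|$ except with probability $4e^{-c\delta^2n}$.

Set $O_\ell=[O_{\ell1}\cdots O_{\ell H}]$. Each sublayer adds a vector $d^{-1/2}Ry$ to the state. Its *output matrix* $R$ is $O_\ell$ or $W_\ell$, and its *input* $y$ is, respectively,
$$
d^{-1/2}(V_{\ell h}\bar n_t^{\ell h})_{h\le H}\qquad\text{or}\qquad d^{-1/2}\psi\big(U_\ell\,\mathsf n(z_t^{\ell-1/2})\big).
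$$
Let $\mathcal E$ be the event that all $V_{\ell h},O_\ell,U_\ell,W_\ell$ have operator norm at most $3\sqrt d$, and all $\|e(j)\|\le2$. It holds w.h.p. On $\mathcal E$, all inputs and states have norm at most $C\sqrt H$, and the map $z_t^{\ell-1/2}\mapsto z_t^\ell$ is $C$-Lipschitz and fixes $0$.

We never condition on good events. Estimates (G) and (N) are applied first, and the norms appearing in them are bounded afterwards.

## B. Omitted proofs for the upper bounds

For a bounded set $S$ and a standard vector $g$, write
$$
w(S)=\mathbb E\sup_{v\in S}|\langle g,v\rangle|,\qquad\operatorname{rad}(S)=\sup_{v\in S}\|v\| .
$$
The expectation is over $g$ only. We denote the symmetric convex hull of $S$ by $\operatorname{aco}S$.

### B.1. Auxiliary results

Let $B$ be a set of documents and $F$ a vector-valued function on $B$. Its *oscillation at position $t$* is
$$
\operatorname{osc}_t(F)=w\big(\{F(x')-F(x''):x',x''\in B,\ x'_t=x''_t\}\big).
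$$
It is subadditive in $F$. All documents agree at $\star$, so for $B=B_s(x)$ Lemma E.1(i) gives $\omega(s)\le2\operatorname{osc}_\star(\varphi)$.

**Lemma B.1 (Oscillations).** *For any Lipschitz map $\Phi$,*
$$
\operatorname{osc}_t(\Phi\circ F)\le C\sqrt\tau\operatorname{Lip}(\Phi)\operatorname{osc}_t(F),\qquad
w(F(B))\le\operatorname{osc}_t(F)+C\sqrt\tau\operatorname{rad}(F(B)).
$$

*Proof.* For each token $j$ occurring at position $t$ in $B$, choose $x^j\in B$ with $x^j_t=j$. By Lemma E.1(ii), the set
$$
S_j=\{\Phi(F(x'))-\Phi(F(x^j)):x'\in B,\ x'_t=j\}
$$
has width at most $2\operatorname{Lip}(\Phi)\operatorname{osc}_t(F)$. The differences defining $\operatorname{osc}_t(\Phi\circ F)$ lie in $\bigcup_jS_j-\bigcup_jS_j$. Lemma E.1(i),(iii) and $\log D\le A\tau$ give the first claim. For the second, write $F(x')=F(x^j)+(F(x')-F(x^j))$ with $j=x'_t$, and apply Lemma E.1(iii) to the points $F(x^j)$. ∎

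For a layer $\ell$, define
$$
\mathcal N_\ell=\{n_t^\ell(x'):x'\in B,\ t\le\star\},\qquad\Omega_\ell=w(\mathcal N_\ell)+\sqrt\tau .
$$
Let $\Delta_t$ be the set of differences defining $\operatorname{osc}_t(n^\ell_t)$, and let $w_t=w(\Delta_t)$. We call the layer **$\Lambda$-tame** on $B$ if three conditions hold:

1. $\Omega_\ell\le\Lambda$;
2. all its logits on $B$ lie in $[-\Lambda,\Lambda]$;
3. $|\lambda^{\ell h}_{tu}(x')-\lambda^{\ell h}_{tu}(x'')|\le e^\Lambda(w_t+w_u)$ whenever $x',x''\in B$ agree at $t$ and at $u$.

**Lemma B.2 (Propagation).** *On $\mathcal E$, let $B\subset B_s(x)$, and suppose that layers $1,\dots,\ell$ are $\Lambda$-tame on $B$. Then $\operatorname{osc}_t(z^\ell_t)\le e^{C\Lambda}s/|N(t)|$ for all $t$.*

*Proof.* We use induction on $\ell$, starting from $\operatorname{osc}_t(z_t^0)=0$. Fix a head of layer $\ell$ and a position $t$. Write $N=N(t)$ and
$$
\zeta=w_t+\frac1{|N|}\Big(s+\sum_{u\in N}w_u\Big).
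$$
Let $x',x''\in B$ agree at $t$, and let $S\subset N$ be the set of positions where they differ. Then $|S|\le2s$. Primes indicate the document. By tameness,
$$
\sum_{u\in N}|a'_{tu}-a''_{tu}|\le\frac{2\sum_{u\in N}|e^{\lambda'_{tu}}-e^{\lambda''_{tu}}|}{\sum_{u\in N}e^{\lambda'_{tu}}}\le4e^{3\Lambda}\zeta,
\qquad a''_{tu}\le\frac{e^{2\Lambda}}{|N|}.
$$
Now decompose
$$
\bar n'_t-\bar n''_t=\sum_{u\in N}(a'_{tu}-a''_{tu})n'_u+\sum_{u\in S}a''_{tu}(n'_u-n''_u)+\sum_{u\in N\setminus S}a''_{tu}(n'_u-n''_u).
$$
The first two sums together lie in $8e^{3\Lambda}\zeta\operatorname{aco}\mathcal N_\ell$. The third lies in the Minkowski sum $e^{2\Lambda}|N|^{-1}\sum_{u\in N}\operatorname{aco}\Delta_u$. Neither set depends on $x',x''$. Hence $\operatorname{osc}_t(\bar n_t^{\ell h})\le9\Lambda e^{3\Lambda}\zeta$.

Since $\Lambda\ge\sqrt\tau$, powers of $\tau$ and of $H$ can be absorbed into $e^{C\Lambda}$. The induction hypothesis and Lemma B.1 give $w_u\le e^{C\Lambda}s/|N(u)|$. For both masks, $\sum_u1/|N(u)|\le2\tau$. Therefore $\zeta\le e^{C\Lambda}s/|N|$.

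It remains to sum over the heads and apply Lemma B.1, first to the maps $d^{-1}O_{\ell h}V_{\ell h}$, then to $z_t^{\ell-1/2}\mapsto z_t^\ell$. ∎

**Lemma B.3 (Width controls logits).** *Let $B$ be deterministic. With probability at least $1-T^{-3}$, every layer with $\Omega_\ell\le\sqrt k$ is $C\Omega_\ell$-tame on $B$.*

*Proof.* The sets $\mathcal N_\ell$ and $\Delta_t$ are independent of $Q=Q_{\ell h}$ and $K=K_{\ell h}$. Lemma E.2 with $S=S'=\mathcal N_\ell$ bounds all logits by $C\Omega_\ell$. Next,
$$
\lambda'_{tu}-\lambda''_{tu}=\beta k^{-1/2}\big(\langle Q(n'_t-n''_t),Kn'_u\rangle+\langle Qn''_t,K(n'_u-n''_u)\rangle\big).
$$
Lemma E.2 with $S'=\mathcal N_\ell$ and $S=\Delta_t$ or $\Delta_u$ bounds this by $C\Omega_\ell(w_t+w_u)$ in absolute value. We have used the lemma $O(LHT)$ times. ∎

**Lemma B.4 (Labels).** *Let $B\ni x$ be deterministic. If $\operatorname{osc}_\star(\varphi)\le\tau^{-2}$ w.h.p., then w.h.p. the label is constant on $B$.*

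*Proof.* By (G), $p_\star$ and each sublayer contribute $O(\eta\sqrt{H/d})=o(1)$ to $\langle e(0),\varphi(x)\rangle$. Since $\|e(0)\|=1+o(1)$, we get $\|\varphi(x)\|\ge1/2$ w.h.p. The vector $\theta$ is independent of $\varphi$, so $|f(x)|>1/\tau$ w.h.p. Finally, $\mathbb E_\theta\max_{x'\in B}|f(x')-f(x)|\le\operatorname{osc}_\star(\varphi)$, and Markov's inequality concludes. ∎

In the next two proofs, a union bound makes Lemma B.3 hold for all radii $s\le T$ simultaneously.

### B.2. Proof of Proposition 3.1

In case (a), set $M=T$ and $B=B_s(x)$. In case (b), let $B$ consist of the documents of $B_s(x)$ that agree with $x$ on $[M]$. Assume $s\le Me^{-C_2\sqrt\tau}$. We show by induction that $\Omega_\ell\le C_1\sqrt\tau$.

By Lemmas B.1 and E.1(iii), this bound holds, for a suitable $C_1$, whenever $\operatorname{osc}_t(z_t^{\ell-1})\le1$ for all $t$. For $\ell=1$, these oscillations vanish. For $\ell>1$, the previous layers are $CC_1\sqrt\tau$-tame by Lemma B.3. If $C_2$ is large enough in terms of $C_1$, Lemma B.2 gives $\operatorname{osc}_t(z_t^{\ell-1})\le1$ whenever $|N(t)|\ge M$. The other positions occur only in case (b), where their states are constant on $B$. This completes the induction.

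All layers are thus $C\sqrt\tau$-tame, and $\operatorname{osc}_\star(\varphi)\le e^{C\sqrt\tau}s/T$. After increasing $C_2$, Lemma B.4 gives the bounds on $\rho$. In case (a) with $s>Te^{-C_2\sqrt\tau}$, the bound on $\omega$ follows from $\omega(s)\le C\sqrt H$. ∎

### B.3. Proof of Theorem 4.1(a)

Let $\sigma=\min(s,H^{L-1})$. If $\sigma>\tau$, the claim follows from $\omega(s)\le C\sqrt H$. Assume $\sigma\le\tau$ and take $B=B_s(x)$. We claim that $\Omega_\ell\le C\sqrt{\sigma\tau}$ for all $\ell$.

First, $|\mathcal N_\ell|\le(T+1)(TD)^s$, so $\Omega_\ell\le C\sqrt{s\tau}$. This proves the claim when $\sigma=s$.

Otherwise $H^{L-1}\le\tau$. By monotonicity, it suffices to prove the claim for $B=[D]^T$. Let $\mathcal Z_\ell$ be the set of all states $z^\ell_t(x')$. We show by induction that $w(\mathcal Z_\ell)\le C\sqrt{H^\ell\tau}$ for $\ell<L$. For $\ell=0$, this follows by counting.

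If the bound holds for $\ell-1$, then $\Omega_\ell\le C\sqrt{H^{\ell-1}\tau}\le\sqrt k$ by Lemma E.1(ii). The inputs of $O_\ell$ lie in the product of the sets $d^{-1/2}\operatorname{aco}(V_{\ell h}\mathcal N_\ell)$, $h\le H$. By subadditivity and Lemma E.2, w.h.p. this product has width at most
$$
H\cdot d^{-1/2}\cdot C\sqrt k\,\Omega_\ell=C\sqrt H\,\Omega_\ell .
$$
On $\mathcal E$, Lemma E.1 then gives $w(\mathcal Z_\ell)\le C\big(w(\mathcal Z_{\ell-1})+\sqrt H\,\Omega_\ell\big)$. This completes the induction and proves the claim.

Lemmas B.3 and B.2 now show that w.h.p., on $B_s(x)$,
$$
\operatorname{osc}_\star(\varphi)\le e^{C\sqrt{\sigma\tau}}\,s/T\qquad\text{for all $s$ such that }\sigma\le\tau. \tag{1}
$$
The theorem follows. ∎

## C. Construction of the trigger

From now on the model is a decoder. Fix integers $r,b,m$ such that
$$
1\le r\le L-1,\qquad2\le b\le H\le\frac{b\tau}{\eta^4},\qquad1\le m\le H,\qquad s_0:=m(1+b+\dots+b^r)\le\tau^3. \tag{2}
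$$
The constants in this section do not depend on $r,b,m$.

### C.1. Definition

Take $m$ complete $b$-ary trees of height $r$. Leaves have level $0$, and the roots $t_1,\dots,t_m$ have level $r$. Identify the vertices with the positions $1,\dots,s_0$, so that children precede their parent.

Fix $b$ disjoint groups of $\nu=\lfloor H/b\rfloor$ heads, and call these heads *active*. Match the children of each internal vertex with the groups, and let $\mathcal H(u)$ be the group of the child $u$. For an internal vertex $t$ and an active head $h$, let $\operatorname{ch}(t,h)$ be the child $u$ of $t$ with $h\in\mathcal H(u)$.

Fix disjoint blocks of coordinates $J,I_0,\dots,I_r\subset[d]$, each of size $\lfloor d/(L+1)\rfloor$. Let $P_J,P_0,\dots,P_r$ be the corresponding projections. Block $J$ serves for wiring, and block $I_i$ carries the signal at level $i$. Let $\hat e(j)$ be the unit vector along $P_Je(j)$.

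**Step 1: signal directions.** For $h\le m$, let $q_{\star h}$ and $\theta_h$ be the unit vectors along $Q_{Lh}\hat e(0)$ and $O_{Lh}^\top\theta$. Set
$$
\kappa_{\star h}=P_rK_{Lh}^\top q_{\star h},\qquad\gamma_h=P_rV_{Lh}^\top\theta_h,\qquad g_{t_h}=\kappa_{\star h}+\gamma_h .
$$
For each child $u$ of a vertex $t$ of level $i$, define recursively
$$
g_u=\frac{\sqrt b}{d}\,P_{i-1}\sum_{h\in\mathcal H(u)}V_{ih}^\top O_{ih}^\top g_t . \tag{3}
$$

**Step 2: tokens.** Give the vertices disjoint deterministic lists of $\lceil\sqrt D\rceil$ tokens, and let $\mu=\frac12\sqrt{\log D}$. Each root takes the first token of its list. Then, for $i=r,\dots,1$, proceed as follows.

For each active $h$, let $X$ be the matrix with columns $k^{-1/2}Q_{ih}\hat e(\tilde x_t)$, where $t$ ranges over level $i$. These columns are almost surely linearly independent. Let $q_{th}$ be the columns of $X(X^\top X)^{-1/2}$, which are orthonormal. For $t$ at level $i$ and each child $u$ of $t$, set
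$$
\kappa_{th}=P_JK_{ih}^\top q_{th},\qquad\chi_u=\nu^{-1/2}\sum_{h\in\mathcal H(u)}\kappa_{th}.
$$
Let $\tilde x_u$ be the first token $j$ in the list of $u$ such that
$$
\frac{\sqrt d\,\langle\chi_u,e(j)\rangle}{\|\chi_u\|}\in[\mu,2\mu]
\qquad\text{and, if $u$ is a leaf,}\qquad
\frac{\sqrt d\,\langle g_u,e(j)\rangle}{\|g_u\|}\in[\mu,2\mu]. \tag{4}
$$
If there is no such token, take the first one in the list.

Finally, set $\tilde x_t=x_t$ for $t>s_0$. The prefix consists of distinct tokens, does not depend on $x$, and is computed in polynomial time. Unless stated otherwise, states and logits below are those of $\tilde x$.

### C.2. Independence

**(I1) Unseen entries.** Among the embeddings, value matrices and output matrices, the construction reads only:

- the coordinates $J\cup I_0$ of the embeddings;
- the rows $I_i$ of $O_i$ and the columns $I_{i-1}$ of $V_{ih}$, for $i\le r$ and $h$ active;
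- the matrix $O_L$, and the columns $I_r$ of $V_{Lh}$ for $h\le m$.

Call their other entries *unseen*. These are independent of the construction. Moreover, the unseen entries of a matrix are independent of the construction and of the vectors to which that matrix is applied, taken jointly.

**(I2) Keys.** The *readers* of head $h$ in layer $\ell$ are the vertices of level $\ell$ if $\ell\le r$ and $h$ is active, and the position $\star$ if $\ell=L$ and $h\le m$. In all other cases there are none. Write
$$
K_{\ell h}=\sum_{t\text{ reader}}q_{th}\kappa_{th}^\top+K_{\ell h}^\perp . \tag{5}
$$
The vectors $\kappa_{th}$ are standard on their blocks, mutually independent, and independent of all non-key weights (including the embeddings and $\theta$). Given all of these, the $K^\perp_{\ell h}$ are independent centered Gaussian matrices with covariance at most the identity.

To see this, condition on the non-key weights and reveal the key matrices from layer $L$ downwards. The $q_{th}$ of layer $\ell$ are orthonormal, and depend on the revealed matrices only through their $\kappa$'s. Thus (5) splits a fresh standard matrix into two orthogonal projections. These are independent, and the $\kappa_{th}$ are the coordinates of the first one.

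**(I3) Last layer.** The vectors $\theta$ and $\kappa_{\star h}-\gamma_h$ are independent of the states of $\tilde x$ in layers below $L$.

Indeed, these states are functions of the embeddings, the weights of layers below $L$, and the sums $\kappa_{\star h}+\gamma_h$. Given all weights other than the $K_{Lh}$ and $V_{Lh}$, the vectors $\kappa_{\star h},\gamma_h$ are independent and standard on $I_r$. Their sums and differences are therefore independent of each other and of those weights.

### C.3. Estimates

Applying (N) twice in (3) gives $\|g_u\|^2\asymp(b\nu k/d)\|g_t\|^2\asymp\|g_t\|^2$. Hence w.h.p.
$$
\|\theta\|,\ \|\kappa_{th}\|,\ \|\chi_u\|,\ \|g_t\|\asymp\sqrt d,\qquad\|O_{Lh}^\top\theta\|\asymp d/\sqrt H. \tag{6}
$$

By (I2), the embeddings are independent of the family of all $\kappa$'s and $g$'s. Also, $\chi_u\perp g_u$. Given this family, each token therefore satisfies (4) independently, with probability at least $D^{-1/4-o(1)}$. The lists have at least $\sqrt D$ elements, so w.h.p. all selections succeed.

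Let $\mathcal P$ be the set of documents that agree with $x$ after position $s_0$. It is deterministic, contains $x$ and $\tilde x$, and has $e^{O(\tau^4)}$ elements.

**Lemma C.1 (Uniform estimates).** *W.h.p. the following hold for all $x'\in\mathcal P$, all $\ell,h,t$ and all tokens $j,j'$, where $Q=Q_{\ell h}$.*

*(a) $\|Qn_t^\ell\|\le2\sqrt k$, and all sublayer inputs and states have norm at most $C$. In particular, $n^\ell_t$ equals $z_t^{\ell-1}$ times a scalar in $[c,C]$.*

*(b) $k^{-1}\langle Q\hat e(j),Q\hat e(j')\rangle=\mathbf 1_{j=j'}+O(\tau^{-7})$.*

*(c) $k^{-1}\langle Qn^\ell_t,Q\hat e(j)\rangle$ lies in $[c,C]$ if $x'_t=j$, and is $O(\tau^{-7})$ otherwise.*

*Proof.* For a fixed $x'$, each matrix is independent of the vectors to which it is applied. With $\delta=\tau^{-7}$, estimate (N) fails with probability at most $4e^{-c\tau^6}$, so we may take a union bound over $\mathcal P$ and all indices.

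This gives $\|Qn_t^\ell\|,\|V_{\ell h}n_t^\ell\|\le2\sqrt k$. Part (a) follows by convexity and $\mathcal E$.

Next, use (G) with $v=\tau^3$, noting that $\tau^3/\sqrt d\le\tau^{-7}$. It shows that $\hat e(j)$ has inner product $O(\tau^{-7})$ with every sublayer output, with every $p_t$, and with $e(j')$ and $\hat e(j')$ for $j'\ne j$. On the other hand, $\langle\hat e(j),e(j)\rangle=\|P_Je(j)\|\asymp1$. Parts (b) and (c) follow from (N). ∎

**Lemma C.2 (Logits).** *W.h.p., in every head and for all $u\le t$,*
$$
\lambda^{\ell h}_{tu}=\sum_{t'\text{ reader}}\alpha_{tt'}\langle\kappa_{t'h},n^\ell_u\rangle+\xi_{tu}.
$$
*Here $\alpha_{tt'}\in[c,C]$ if $\tilde x_t=\tilde x_{t'}$, and $\alpha_{tt'}=O(\tau^{-4})$ otherwise. The error $\xi_{tu}$ is $O(\sqrt\tau)$, and is $O(\eta)$ when $t\le s_0$.*

*Proof.* By (5), the identity holds with
$$
\alpha_{tt'}=\beta k^{-1/2}\langle Q_{\ell h}n_t^\ell,q_{t'h}\rangle,\qquad
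\xi_{tu}=\beta k^{-1/2}\langle Q_{\ell h}n_t^\ell,K^\perp_{\ell h}n_u^\ell\rangle .
$$
By Lemma C.1(b), $\|X^\top X-I\|_{\rm op}\le Cs_0\tau^{-7}\le C\tau^{-4}$. Hence $q_{t'h}$ is within $C\tau^{-4}$ of $k^{-1/2}Q_{\ell h}\hat e(\tilde x_{t'})$. The same holds for $t'=\star$. Lemma C.1(a),(c) now give the claim on $\alpha_{tt'}$.

The states entering layer $\ell$ are functions of the non-key weights, the $\kappa$'s, and the matrices $K^\perp$ of earlier layers. By (I2), $\xi_{tu}$ is conditionally centered Gaussian, with variance at most $\beta^2\|Q_{\ell h}n_t^\ell\|^2/k$. We conclude by (G). ∎

**Lemma C.3 (Wiring).** *W.h.p. all logits of $\tilde x$ in layers below $L$ are $O(\sqrt\tau)$. Moreover, for every vertex $t$ of level $i\ge1$ and every active $h$,*
$$
a^{ih}_{t,\operatorname{ch}(t,h)}\ge1-\tau^{-10}.
$$

*Proof.* The vector $\kappa=\kappa_{th}$ is standard on $J$, and the rows $J$ of all output matrices below layer $L$ are unseen. By (I1), (G) and (6), the difference
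$$
\langle\kappa,z_u^{i-1}\rangle-\langle\kappa,e(\tilde x_u)\rangle \tag{7}
$$
is $O(\sqrt\tau)$ for all $u$, and $O(\eta)$ for $u\le s_0$. Also, $\max_j|\langle\kappa,e(j)\rangle|=O(\sqrt\tau)$ by (I2) and (G). Thus $\langle\kappa,n_u^i\rangle=O(\sqrt\tau)$ for all $u$.

In Lemma C.2, at most one reader carries the same token as the query position. The other readers contribute $O(s_0\tau^{-4}\sqrt\tau)=o(1)$ in total. This proves the first claim. It also gives
$$
\lambda^{ih}_{tu}=\alpha_{tt}\langle\kappa,n_u^i\rangle+O(\eta)\qquad(u\le t). \tag{8}
$$

Now condition on all $\kappa$'s and $g$'s. For a non-root vertex $u$, the selection of $\tilde x_u$ only involves the components of the embeddings along $\chi_u$ and $g_u$. The orthogonal component of $e(\tilde x_u)$ is thus centered Gaussian, with covariance at most $I/d$. Since $\kappa\perp g_u$, we obtain, for some $\mu_u\in[\mu,2\mu]$,
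$$
\langle\kappa,e(\tilde x_u)\rangle=\frac{\mu_u\langle\kappa,\chi_u\rangle}{\sqrt d\,\|\chi_u\|}+O(\eta).
$$
For a root $u$, the left side is $O(\eta)$. By independence of the $\kappa$'s,
$$
\langle\kappa,\chi_u\rangle=\nu^{-1/2}\|\kappa\|^2\,\mathbf 1_{u=\operatorname{ch}(t,h)}+O(\eta\sqrt d).
$$
Combine these estimates with (6), (7) and (8). We get $\lambda^{ih}_{tu}=O(\eta)$ for $u\ne\operatorname{ch}(t,h)$, while
$$
\lambda^{ih}_{t,\operatorname{ch}(t,h)}\ge c\sqrt{\tau/\nu}-C\eta\ge c\eta^2-C\eta,
$$
because $\nu\le\tau/\eta^4$ by (2). Under the causal mask, at most $s_0$ other positions compete. Their total weight is at most $s_0e^{-c\eta^2+C\eta}\le\tau^{-10}$. ∎

**Lemma C.4 (Amplification).** *W.h.p., for every vertex $t$ of level $i$ and every $i\le\ell\le L-1$,*
$$
\langle g_t,z_t^\ell\rangle\ge c\sqrt{b^i\tau}.
$$

*Proof.* We use induction on $i$. The direction of $g_t$ is uniform in the block $I_i$, so $\langle g_t,p_t\rangle=O(\eta)$. Below layer $L$, the rows $I_i$ of all output matrices are unseen, except those of $O_i$ when $i\ge1$. By (I1) and (G), each sublayer other than this exception contributes $O(\eta)$.

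For a leaf, (4) and (6) give $\langle g_t,e(\tilde x_t)\rangle\ge c\sqrt\tau$, which proves the claim.

Let $i\ge1$. The coordinates $I_i$ of the embeddings are unseen, so $\langle g_t,e(\tilde x_t)\rangle=O(\eta)$. Therefore
$$
\langle g_t,z_t^\ell\rangle=\frac1d\sum_{h=1}^H\langle O_{ih}^\top g_t,V_{ih}\bar n_t^{ih}\rangle+O(\eta).
$$
The unseen entries of the $V_{ih}$ contribute a conditionally centered Gaussian variable, of variance at most $d^{-2}\|O_i^\top g_t\|^2\le C$. This is $O(\eta)$. The other entries contribute
$$
\sum_{h\text{ active}}\ \sum_{u\le t}a_{tu}^{ih}\,Y_{hu},\qquad Y_{hu}=\frac1d\langle O_{ih}^\top g_t,V_{ih}P_{i-1}n_u^i\rangle .
$$

The vector $g_t$ does not depend on $V_{ih}$. So for each fixed document of $\mathcal P$, the variable $Y_{hu}$ is conditionally centered Gaussian, with variance at most $d^{-2}\|O_i^\top g_t\|^2$. By (G), it is $O(\tau^3)$ on all of $\mathcal P$, and in particular at $\tilde x$.

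By Lemma C.3, replacing each inner sum by $Y_{h,\operatorname{ch}(t,h)}$ thus costs $O(H\tau^{-7})=o(1)$ in total. Using (3), we obtain
$$
\langle g_t,z_t^\ell\rangle=\frac1{\sqrt b}\sum_{u\text{ child of }t}\langle g_u,n_u^i\rangle+O(\eta).
$$
Each of the $b$ terms is at least $c\sqrt{b^{i-1}\tau}$, by the induction hypothesis and Lemma C.1(a). This proves the claim at level $i$. The constant deteriorates at most $L$ times. ∎

**Corollary C.5 (Last layer).** *W.h.p. the following holds for every $h\le m$. With $\tilde v_u=\langle\gamma_h,n_u^L\rangle$, there is $\alpha\in[c,C]$ such that*
$$
\lambda^{Lh}_{\star u}=\alpha\tilde v_u+O(\sqrt\tau)\quad\text{for all }u\le\star,\qquad
\tilde v_{t_h}\ge c\sqrt{b^r\tau}-C\sqrt\tau .
$$

*Proof.* By (I3) and (G), $\langle\kappa_{\star h}-\gamma_h,n_u^L\rangle=O(\sqrt\tau)$ for all $u$. The first claim follows from Lemma C.2, since $\star$ is the only reader. The second follows from Lemma C.4 and the identity $2\gamma_h=g_{t_h}-(\kappa_{\star h}-\gamma_h)$. ∎

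## D. Omitted proofs for decoders

### D.1. Proof of Theorem 4.2

**Step 1: parameters.** Let $\Gamma$ be a large constant, and assume $H^{L-1}\ge\Gamma\tau$. Take $r=1$ if $H\ge\Gamma\tau$, and $r=L-1$ otherwise. Let $b=\lceil(\Gamma\tau)^{1/r}\rceil$. Then
$$
2\le b\le H,\qquad b^r\ge\Gamma\tau,\qquad s_0\le2^L\Gamma m\tau\le\tau^3 .
$$
The inequality $H\le b\tau/\eta^4$ holds in the first case because $H\le\tau^{3/2}$. It holds in the second because $H<\Gamma\tau$ and $b\ge\tau^{1/L}$. So (2) is satisfied.

**Step 2: the targeted heads.** Fix $h\le m$. A distribution on $T+1$ points has entropy at most $\log(T+1)$. Hence
$$
\sum_ua^{Lh}_{\star u}\lambda^{Lh}_{\star u}\ge\log\sum_ue^{\lambda^{Lh}_{\star u}}-\log(T+1)\ge\lambda^{Lh}_{\star t_h}-\log(T+1).
$$
By Corollary C.5,
$$
\langle\gamma_h,\bar n_\star^{Lh}\rangle\ge\tilde v_{t_h}-C\tau\ge(c\sqrt\Gamma-C)\tau .
$$
These constants do not depend on $\Gamma$. We fix $\Gamma$ so that the right side is at least $\tau$.

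**Step 3: the score.** With $y$ the input of $W_L$ at position $\star$,
$$
f(\tilde x)=\langle\theta,z_\star^{L-1}\rangle+\frac1d\sum_{h=1}^H\langle O_{Lh}^\top\theta,V_{Lh}\bar n_\star^{Lh}\rangle+\frac{\langle\theta,W_Ly\rangle}{\sqrt d}.
$$
The first term is $O(\eta)$ by (I3). The last term, and the contribution of the unseen entries of the $V_{Lh}$, are $O(\eta)$ by (I1). Using (6), we get
$$
f(\tilde x)=\sum_{h\le m}\frac{\|O_{Lh}^\top\theta\|}{d}\langle\gamma_h,\bar n_\star^{Lh}\rangle+O(\eta)\ge\frac{cm\tau}{\sqrt H},
$$
since $\tau/\sqrt H\ge\tau^{1/4}\gg\eta$.

**Step 4: the embedding.** The vector $\theta$ is independent of the map $\varphi$, and $\log|\mathcal P|\le As_0\tau$. By (G), w.h.p. $|f(x)|\le C\eta$ and
$$
|f(x')-f(x)|\le C\sqrt{s_0\tau}\,\|\varphi(x')-\varphi(x)\|\qquad\text{for all }x'\in\mathcal P .
$$
Take $x'=\tilde x$. Since $s_0\le Cm\tau$, we obtain $\|\varphi(\tilde x)-\varphi(x)\|\ge c\sqrt{m/H}$. ∎

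### D.2. Proof of Theorem 4.3

For (a), let $s=\lfloor T\exp(-C'\sqrt{H^{L-1}\tau})\rfloor$ with $C'$ large. If $s=0$, there is nothing to prove. Otherwise $H^{L-1}\le\tau$, and (1) gives $\operatorname{osc}_\star(\varphi)\le\tau^{-2}$ on $B_s(x)$. By Lemma B.4, $\rho>s$ w.h.p.

For (b), let $s=\lfloor c'\tau\rfloor$ with $c'$ small. Then (1) gives $\operatorname{osc}_\star(\varphi)\le T^{-1/2}$, so again $\rho>s$ w.h.p. Conversely, apply Theorem 4.2 with $m=1$ to $\theta$ and to $-\theta$. W.h.p. both labels occur within distance $C\tau$ of $x$. ∎

### D.3. Proof of Theorem 4.1(b)

The trigger may now receive only a small share of the attention. We must check that the other positions do not cancel its effect.

Let $\sigma=\min(s,H^{L-1})\le\tau$, which we assume larger than a suitable constant. Take $m=1$, $r=L-1$ and $b=\lfloor(\sigma/2)^{1/r}\rfloor$. Then (2) holds, $s_0\le s$, and $b^r\ge2^{-L}\sigma$. In this proof, $\Delta$ denotes the change of a quantity when $x$ is replaced by another document of $\mathcal P$.

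**Step 1: late positions barely move.** By (G) and (N), w.h.p. we have, on all of $\mathcal P$ and in every head,
$$
|\Delta\lambda^{\ell h}_{tu}|\le C\tau^3\big(\|\Delta n_t^\ell\|+\|\Delta n_u^\ell\|\big),\qquad
|\langle\gamma_1,\Delta n_u^L\rangle|\le\tau^3\|\Delta n_u^L\|. \tag{9}
$$
Take $B=\{x,\tilde x\}$. Counting gives $\Omega_\ell\le C\sqrt\tau$. The logits of $x$ are $O(\sqrt\tau)$ by (G), and those of $\tilde x$ below layer $L$ are $O(\sqrt\tau)$ by Lemma C.3. Together with (9), this shows that the layers below $L$ are $C\sqrt\tau$-tame on $B$. Lemma B.2 is deterministic, so it applies to this random set. It yields
$$
\|n_u^L(\tilde x)-n_u^L(x)\|\le e^{C\sqrt\tau}/u\qquad(s_0<u\le\star).
$$

Write $\lambda_u=\lambda^{L1}_{\star u}(x)$ and $v_u=\langle\gamma_1,n_u^L(x)\rangle$. Both are $O(\sqrt\tau)$. Use tildes for the same quantities at $\tilde x$. By (9), there is $u_0=e^{C\sqrt\tau}\ge s_0$ such that
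$$
|\tilde\lambda_u-\lambda_u|+|\tilde v_u-v_u|\le u_0/u\qquad(u>s_0). \tag{10}
$$

**Step 2: the output of the head moves.** Let $\bar v=\sum_ua^{L1}_{\star u}(x)v_u=O(\sqrt\tau)$ and $\tilde Z=\sum_ue^{\tilde\lambda_u}$. Since $\sum_ue^{\lambda_u}(v_u-\bar v)=0$, the change at $\tilde x$ satisfies
$$
\tilde Z\,\langle\gamma_1,\Delta\bar n_\star^{L1}\rangle=\sum_u\Big[e^{\tilde\lambda_u}(\tilde v_u-\bar v)-e^{\lambda_u}(v_u-\bar v)\Big].
$$
By (10), the terms with $u>u_0$ sum to at most $e^{C\sqrt\tau}$ in absolute value. Each term with $u\le u_0$ is at least $-e^{C\sqrt\tau}$. This follows from Corollary C.5 and the inequality $e^{\alpha v}(\bar v-v)\le e^{\alpha\bar v}/\alpha$, valid for all real $v$.

Let $\lambda^*=\max_{u\le u_0}\tilde\lambda_u$. Since $\sigma$ is large, Corollary C.5 gives $\lambda^*\ge c\sqrt{\sigma\tau}$, and $\tilde v_u\ge\bar v+1$ at a maximizer. The whole sum is therefore at least $e^{\lambda^*}-e^{C\sqrt\tau}\ge e^{\lambda^*}/2$. Moreover, $\tilde Z\le u_0e^{\lambda^*}+Te^{C\sqrt\tau}$. Hence
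$$
\langle\gamma_1,\Delta\bar n_\star^{L1}\rangle\ge e^{-C\sqrt\tau}\min\big(1,e^{c\sqrt{\sigma\tau}}/T\big). \tag{11}
$$

**Step 3: the embedding moves.** By (G) and (N), w.h.p. on all of $\mathcal P$,
$$
|\langle\gamma_1,\Delta\bar n_\star^{L1}\rangle|\le\tau^3\|\Delta\bar n_\star^{L1}\|,\qquad
\|V_{L1}\Delta\bar n_\star^{L1}\|\ge\tfrac12\sqrt k\,\|\Delta\bar n_\star^{L1}\|.
$$
If a standard $d\times d$ matrix $R$ is independent of the vectors $z,y$, expanding the square shows that
$$
\|z+d^{-1/2}Ry\|^2\ge\tfrac14\big(\|z\|^2+\|y\|^2\big)
$$
except with probability $e^{-cd}$. Apply this on all of $\mathcal P$ to the changes in the last two sublayers, first with $R=O_L$, then with $R=W_L$. We obtain $\|\Delta\varphi\|\ge\|\Delta\bar n_\star^{L1}\|/(8\sqrt H)$.

In (11) we may assume $c\le1$. Since $\sigma\le\tau$, the minimum is then its second argument. Therefore
$$
\omega(s)\ge e^{c\sqrt{\sigma\tau}-C\sqrt\tau}/T\ge e^{c\sqrt{\sigma\tau}/2}/T
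$$
once $\sigma$ exceeds a large constant. ∎

## E. Technical results related to Gaussian width

We use three classical results (Vershynin, 2018, Sections 5.2, 7.2 and 8.7).

- *Gaussian concentration.* A $\Lambda$-Lipschitz function of a standard vector deviates from its mean by more than $v\Lambda$ with probability at most $2e^{-cv^2}$.
- *Sudakov–Fernique inequality.* If centered Gaussian processes satisfy $\mathbb E(X_v-X_{v'})^2\le\mathbb E(Y_v-Y_{v'})^2$ for all $v,v'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- *Chevet's inequality.* For a standard matrix $G$,
$$
\mathbb E\sup_{v\in S,\,y\in S'}|\langle Gv,y\rangle|\le C\big(w(S)\operatorname{rad}(S')+\operatorname{rad}(S)\,w(S')\big).
$$

**Lemma E.1 (Basic properties).**

*(i) The width is monotone, positively homogeneous and subadditive under Minkowski sums. Moreover, $w(\operatorname{aco}S)=w(S)$ and $\operatorname{rad}(S)\le2w(S)$.*

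*(ii) If $\Phi(0)=0$, then $w(\Phi(S))\le2\operatorname{Lip}(\Phi)\,w(S)$.*

*(iii) $w\big(\bigcup_{i\le n}S_i\big)\le\max_iw(S_i)+C\sqrt{\log n}\,\max_i\operatorname{rad}(S_i)$.*

*Proof.* Part (i) follows from the definition and $\mathbb E|\langle g,v\rangle|=\sqrt{2/\pi}\,\|v\|$. For (ii), symmetry of $g$ gives $w(\Phi(S))\le2\,\mathbb E\sup_{v\in S\cup\{0\}}\langle g,\Phi(v)\rangle$, and the Sudakov–Fernique inequality concludes. For (iii), apply concentration to the $\operatorname{rad}(S_i)$-Lipschitz functions $g\mapsto\sup_{v\in S_i}|\langle g,v\rangle|$, take a union bound and integrate. ∎

**Lemma E.2 (Random heads).** *Let $G,G'$ be independent standard $k\times d$ matrices. Let $S,S'\subset\mathbb R^d$ be deterministic bounded sets, with $\operatorname{rad}(S')\le1$ and $\Omega:=w(S')+\sqrt\tau\le\sqrt k$. With probability at least $1-T^{-5}$,*
$$
w(G'S')\le C\sqrt k\,\Omega,\qquad
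\sup_{v\in S,\,v'\in S'}\frac{|\langle Gv,G'v'\rangle|}{\sqrt k}\le C\big(w(S)+\Omega\operatorname{rad}(S)\big).
$$

*Proof.* Given a standard $g\in\mathbb R^k$, the vector $G'^\top g$ is $\|g\|$ times a standard vector. Hence $\mathbb E\,w(G'S')\le\sqrt k\,w(S')$. The map $G'\mapsto w(G'S')$ is $\sqrt k$-Lipschitz, so concentration gives the first bound.

The map $G'\mapsto\operatorname{rad}(G'S')$ is $1$-Lipschitz. By Chevet's inequality, its mean is at most $C(\sqrt k+w(S'))$. So $\operatorname{rad}(G'S')\le C\sqrt k$ with the required probability.

Finally, condition on $G'$. The supremum of $|\langle Gv,G'v'\rangle|$ is a Lipschitz function of $G$, with constant $\operatorname{rad}(S)\operatorname{rad}(G'S')$. By Chevet's inequality, its mean is at most $C\sqrt k\,(w(S)+\Omega\operatorname{rad}(S))$. Concentration at level $C\sqrt\tau\le C\Omega$ completes the proof. ∎
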